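# A Closer Look at Group-Blind Model Selection: Sharp Limits for Metrics and Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

McDermott et al. showed that selecting models by AUPRC can favor high-prevalence subpopulations, and recommended AUROC where this matters. We determine how far any change of metric can go. Suppose that the groups' odds of a positive label lie in $[b,\rho b]$, that the candidate models are calibrated within groups, and that one has mean within-group Gini coefficient $\gamma$. The model selected by AUROC is guaranteed a mean Gini coefficient of order only $1/\rho$. For AUPRC with rare positives, the order is $b/\rho$. The best guarantee of *any* metric lies between $\kappa/(\log\rho+\kappa+2)$ and $\kappa/\log\rho$, for an explicit $\kappa=\kappa(\gamma)$, and a proper scoring rule attains it exactly.

We then show that this barrier comes from scoring models one at a time. Comparing them in pairs gives a guarantee independent of $\rho$, with no group labels, even when the good model's rivals are miscalibrated. If all candidates are calibrated, a pairwise rule retains in expectation half of the best mean within-group Youden index. No group-blind rule can guarantee a larger fraction.

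## 1 Introduction

Models are often chosen by computing one number per candidate on pooled validation data. McDermott et al. [1] showed that this number can decide which subpopulations benefit. AUPRC rewards corrections at high scores, which a calibrated model rarely assigns to a low-prevalence group. AUROC rewards every correction of an adjacent pair equally. Their open directions include other metrics, more than two groups, and imperfect calibration. The natural goal of that program is the following.

**Claim 1.** *For a suitably chosen metric, the candidate that scores best on pooled data retains a fixed fraction of the best candidate's within-group performance, however much the group prevalences differ.*

We show that Claim 1 fails for every metric, but that its goal can be reached in another way. Write $\rho$ for the largest odds ratio between groups.

**1) The best possible metric loses a factor of order $\log\rho$** (Theorems 1 and 2). A model that serves every group can have exactly the pooled score–label distribution of a model that serves only the highest-prevalence group. We find the optimal guarantee, including its leading constant.

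**2) AUROC loses a factor of order $\rho$, and AUPRC loses a further factor of the order of the class imbalance** (Theorem 3). This supports the preference of [1] between the two, and shows that both are far from optimal.

**3) Pairwise comparisons remove the dependence on $\rho$** (Theorems 4 and 5). They use the same validation data, and keep track of which predictions belong to the same individual.

## 2 Theoretical Analyses

A population has features $x$, a label $y\in\{0,1\}$, and finitely many groups $a$. Models may use the group, but the evaluator does not observe it. Group $a$ has odds and weight

$$o_a=\frac{P(y=1\mid a)}{P(y=0\mid a)}\in[b,\rho b],\qquad v_a=P(a\mid y=0),$$

where $b>0$ and $\rho>1$. The weight $v_a$ is within a factor $1+\rho b$ of $P(a)$, so under class imbalance it is essentially the population share.

A model $f$ outputs a score in $[0,1]$, with odds $R_f=f/(1-f)$. Throughout, *calibrated* means calibrated within groups: $P(y=1\mid f,a)=f$. We use the Gini coefficient (ties count one half) and the Youden index:

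$$G_a(f)=2\,\mathrm{AUROC}_a(f)-1,\qquad J_a(f)=\sup_t\big(\mathrm{TPR}_a(f,t)-\mathrm{FPR}_a(f,t)\big).$$

Their means are $G(f)=\sum_av_aG_a(f)$ and $J(f)=\sum_av_aJ_a(f)$. Calibrated models satisfy $J\le G\le 2J-J^2$ (Lemma 1).

**Definition 2.1.** A selection rule picks one of finitely many candidates $f_1,\dots,f_n$, possibly at random.

- A *marginal rule* sees the law of $(f_i,y)$ for each $i$.
- A *joint rule* sees the law of $(f_1,\dots,f_n,y)$.

A rule *guarantees* $g$ at level $\gamma\in(0,1)$ if its choice has $\mathbb E\,G\ge g$ whenever the odds lie in $[b,\rho b]$, all candidates are calibrated, and some candidate has $G\ge\gamma$.

Selection by any metric is a marginal rule. This covers AUROC, AUPRC, log loss, calibration error, net benefit, and any combination of them.

### 2.1 Identical pooled performance can hide which groups a model serves

**Theorem 1.** *For every $K\ge2$ and $r>1$ there are $K$ equally weighted groups with odds $b,br,\dots,br^{K-1}$, and calibrated models $A$ and $B$, such that:*

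1. *$A$ has AUROC $1-1/(2r)$ in every group;*
2. *$B$ has AUROC $1/2$ in every group except the one with the highest prevalence;*
3. *$(A,y)$ and $(B,y)$ have the same law.*

The proof is in Appendix B. Picture the groups as rungs of a ladder. Model $A$ identifies enough positives to move the rest of each group down one rung. Model $B$ moves only the top group, all the way to the bottom. The same rungs end up occupied.

### 2.2 The best metric loses a logarithm

Given $\gamma$, let $\lambda>0$ solve $\coth(\lambda/2)-2/\lambda=\gamma$, and put

$$\kappa=\log\frac{\lambda}{1-e^{-\lambda}}+\frac{\lambda}{e^\lambda-1}-1 .$$

This is the least Kullback–Leibler divergence between the two classes that permits Gini coefficient $\gamma$ [6].

**Theorem 2.** *Let $V(\gamma,\rho)$ be the supremum of the guarantees of all marginal rules. It does not depend on $b$, and*

$$\frac{\kappa}{\log\rho+\kappa+2}\le V(\gamma,\rho)\le\frac{\kappa}{\log\rho}.$$

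*Moreover, there is a proper scoring rule whose minimizer has $J\ge V(\gamma,\rho)$ whenever some candidate is calibrated with $G\ge\gamma$. The other candidates may be arbitrary.*

The proof, in Appendix C, replaces the ladder of Theorem 1 by a Markov chain. Long-lived chains give indistinguishable models, and the value function for prolonging a chain gives the optimal scoring rule. The explicit lower bound is achieved by truncating the Itakura–Saito-type loss

$$(1-y)\log R_f+y/R_f.\tag{1}$$

The bound $\kappa/\log\rho$ holds even if the evaluator is told all $v_a$ and $o_a$, and the good model has $G_a\ge\gamma$ in every group.

### 2.3 AUROC and AUPRC are far from this limit

For AUPRC, tied scores are ordered uniformly at random.

**Theorem 3.** *Fix $\gamma$. The largest guarantee of selection by AUROC is $\Theta(1/\rho)$. If $b<1$ and $\rho b\log(e/b)\le1/8$, the largest guarantee of selection by AUPRC is $\Theta(b/\rho)$. The constants depend only on $\gamma$.*

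The proof is in Appendix D. AUROC treats positives equally, so it weights groups by their numbers of positives. AUPRC can additionally prefer certainty about a very small group to a large improvement for everyone else. Two groups suffice for both failures.

### 2.4 Pairwise comparisons escape the barrier

In Theorem 1, model $B$ offsets many moderate losses with a few enormous gains. A joint rule can see this and cap those gains.

Let $c=\kappa+3$, and let $[t]_c$ denote $t$ clipped to $[-c,c]$. Take $y/R=0$ when $y=0$, and discard candidates with $\mathbb E[y/R_f]=\infty$. The advantage of $f$ over $g$ is a clipped difference of the losses (1):

$$W(f,g)=\frac1{P(y=0)}\,\mathbb E\left[(1-y)\Big[\log\frac{R_g}{R_f}\Big]_c+\frac y{R_g}-\frac y{R_f}\right].$$

The logarithm is zero when $R_f=R_g$. Since $W$ is antisymmetric, the minimax theorem gives a distribution $q$ on the remaining candidates with $\mathbb E_{g\sim q}W(f,g)\le0$ for each remaining $f$. It can be found by linear programming. With two candidates, one simply follows the sign of $W$.

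**Theorem 4.** *Suppose some candidate is calibrated with $G\ge\gamma$. Then, for arbitrary other candidates and all $b$ and $\rho$,*

$$\mathbb E_{g\sim q}J(g)\ge\frac{\kappa}{2\kappa+6}.$$

The proof is in Appendix E. In effect, clipping replaces $\log\rho$ in Theorem 2 by a constant.

### 2.5 The optimal fraction for joint rules is one half

When all candidates are calibrated, we can find the best fraction exactly. Define

$$Z_f=\frac y{R_f}+(1-y)\mathbf 1\{R_f=0\},\qquad d(f,g)=\frac{\mathbb E|Z_f-Z_g|}{2P(y=0)}.$$

**Theorem 5.**

*(a) Let all candidates be calibrated, and let the distribution $q$ maximize $\sum_{i,j}q_iq_j\,d(f_i,f_j)$. Then*

$$\mathbb E_qJ\ge\tfrac12\max_iJ(f_i),\qquad \mathbb E_qG\ge\tfrac14\max_iG(f_i).$$

*(b) For every $\varepsilon>0$ there are a population and calibrated models $A,B$ such that $(A,B,y)$ and $(B,A,y)$ have the same law, yet $J(B)<\varepsilon J(A)$ and $G(B)<\varepsilon G(A)$. Hence no joint rule retains a fraction greater than $1/2$ of either quantity on all populations. No deterministic joint rule retains any positive fraction.*

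The proof is in Appendix F. Let $f_0$ be the model that predicts each group's prevalence. The key identity is $J(f)=d(f,f_0)$, so selection amounts to finding a candidate far from an unknown point.

## 3 Worked Examples

**Two groups.** Give each group 10,000 negatives. Give the low group 100 positives and the high group 500, close to the synthetic prevalences in [1]. Theorem 1 with $r=5$ yields these models.

| Score | Positives | Negatives | Recipients under $A$ | Recipients under $B$ |
|---|---|---|---|---|
| $1$ | 480 | 0 | 80 low, 400 high | 480 high |
| $1/101$ | 100 | 10,000 | rest of high group | entire low group |
| $1/501$ | 20 | 10,000 | rest of low group | rest of high group |

Both are calibrated, and every metric ties them. Model $A$ has AUROC $0.90$ in both groups. Model $B$ has $0.98$ in the high group and $0.50$ in the low group.

**Many groups.** Suppose some candidate has mean within-group AUROC $0.75$, so that $\gamma=0.5$ and $\kappa\approx0.409$. At $\rho=100$, the best metric guarantees a mean AUROC between $0.529$ and $0.545$. This tends to $0.5$ as $\rho$ grows.

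The same candidate has $J\ge1-\sqrt{1/2}$, so Theorem 5 guarantees an expected mean AUROC of $0.573$ for every $\rho$. This exceeds every metric's guarantee once $\rho\ge17$.

## 4 When Should One Use a Metric vs. a Pairwise Comparison?

**For a leaderboard with one number per model, use a truncated form of (1).** If mean within-group performance is the goal, its worst case is asymptotically optimal.

**For selection across unobserved groups with very different prevalences, keep the individual predictions.** No collection of separate curves or summaries can replace them. Theorem 4 applies when the rivals' calibration is in doubt.

**For assurance about a particular group, collect group labels.** The positive results here concern an average over groups.

## 5 Literature Review

The closest work is [1]. Its Theorem 3 concerns the best single correction under AUPRC, with two groups, as one prevalence tends to zero.

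Differences between pooled, within-group and cross-group ranking performance are studied in [2, 3, 4]. Movahhedrad et al. [5] show that deciding whether an AUROC comparison holds under every population mixture is coNP-hard. These works analyze particular metrics. We know of no earlier optimal guarantee for within-group discrimination over all marginal or all joint rules.

Several of our tools are known:

- The curve $\kappa(\gamma)$ is due to Khajavi and Kuh [6, Theorem 6]. Lemma 2 is a dual form of their inequality.
- Lemma 3 uses Schervish's representation of scoring rules [7]. Related losses have been proposed for uncertain prevalence [8] and rare events [9].
- Models with the same pooled law correspond to supermartingale couplings with the same marginals. Leaving common mass in place, as our bad model does, is central to Hobson and Klimmek [10]. Our chain problem resembles the maximal variation problem of Mertens and Zamir [11].
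- Insurance scores are compared through their ratios in [12]. Bounding log-ratios comes from Huber's robust test [13] and also underlies $\rho$-estimation [14]. The distribution in Theorem 4 is a maximal lottery [15].
- The geometric step in Theorem 5(a) is the enclosing-ball argument for furthest neighbors of Goel, Indyk and Varadarajan [16].

## 6 Limitations and Future Work

These are worst-case results, and we report no experiments. The impossibility results hold even with unlimited data, while the positive results are stated for population quantities. The constructions use ties and scores of 0 or 1, and the number of groups in Theorem 2 grows with $\rho$.

The rule in Theorem 5 relies on calibration and is not a practical recommendation: given two distinct candidates, it tosses a coin. The optimal joint fraction for $G$ remains between $1/4$ and $1/2$. We do not know whether the dependence on $\gamma$ in Theorem 4 is optimal.

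## 7 Conclusion

Replacing AUPRC by AUROC improves the guaranteed within-group performance from order $b/\rho$ to order $1/\rho$. The best further change of metric gives $(1+o(1))\kappa/\log\rho$. To do better without group labels, one must compare models on the same individuals, and doing so removes the dependence on prevalence.

## Appendix A. Notation

Write $\mathbb E_a^-$ and $\mathbb E_a^+$ for expectations over the negatives and positives of group $a$. Let $\pi=P(y=1)$ and $p_a=P(y=1\mid a)$. For a model $f$, put $L=R_f/o_a$. A prime on a random variable denotes an independent copy. For $L\ge0$ with $\mathbb EL\le1$, define

$$\mathcal G(L)=1-\mathbb E\min(L,L').$$

By Bayes' rule, calibration means the following in each group. Among negatives, $L$ has a law $\nu$ on $[0,\infty)$ with mean at most 1. Among positives, it has law $l\,\nu(dl)$, with the remaining mass at $\infty$.

Conversely, any weights, odds and such laws define a population and a calibrated model. Take $P(a)\propto v_a(1+o_a)$, and let the features consist of the group and the scores. Unless a coupling is specified, different models are independent given $(a,y)$. A model is *constant* on a group if $\nu=\delta_1$ and *perfect* if $\nu=\delta_0$.

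**Lemma 1.** *Let $f$ be calibrated, with $L$ distributed as among the negatives of group $a$. Then $G_a=\mathcal G(L)$ and $J_a=\mathbb E(1-L)_+$. Also $J\le G\le2J-J^2$.*

*Proof.* We have

$$1-\mathrm{AUROC}_a=\mathbb E\big[L(\mathbf 1\{L<L'\}+\tfrac12\mathbf 1\{L=L'\})\big]=\tfrac12\mathbb E\min(L,L').$$

At threshold $t$ on $L$, $\mathrm{TPR}-\mathrm{FPR}=\mathbb E[(1-L)\mathbf 1\{L\le t\}]$, which is largest at $t=1$.

Jensen's inequality gives $\mathbb E\min(L,L')\le\mathbb E\min(L,1)=1-J_a$. Also $\min(L,L')\ge\min(L,1)\min(L',1)$. Thus $J_a\le G_a\le2J_a-J_a^2$. Average over groups, using the concavity of $2t-t^2$. ∎

## Appendix B. Proof of Theorem 1

Among negatives, let $A$ have $L\equiv1/r$ in every group. Let $B$ have $L\equiv r^{-K}$ in the top group and $L\equiv1$ elsewhere. Lemma 1 gives the AUROCs.

Among pooled negatives, both $R_A$ and $R_B$ are uniform on $\{b/r,b,\dots,br^{K-2}\}$. For a calibrated model, this law and $\pi$ determine the law of $(f,y)$. ∎

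## Appendix C. Proof of Theorem 2

We begin with two lemmas. Put

$$\beta=\frac{\lambda}{e^\lambda-1},\qquad \ell=\frac1{\beta+\lambda}=\frac{1-e^{-\lambda}}\lambda<1.$$

Then $\lambda(1-\gamma)/2=1-\beta$ and $\kappa=\beta-1-\log\ell$. Define

$$\varphi(l)=\min_{\beta\le z\le\beta+\lambda}(zl-1-\log z).$$

This is $\log l$ on $[\ell,1/\beta]$, extended by its tangents. It is increasing, and $\varphi(0)=\log\ell-1$. Therefore

$$\varphi(l)\ge\max(\log l,\,-\kappa-2).\tag{2}$$

**Lemma 2.** *(i) If $1/L_*$ is uniform on $[\beta,\beta+\lambda]$, then $\mathbb EL_*=1$, $\mathcal G(L_*)=\gamma$ and $\mathbb E\log L_*=-\kappa<0$.*

*(ii) Every calibrated model with $G\ge\gamma$ satisfies $\sum_av_a\mathbb E_a^-\varphi(L)\le-\kappa$.*

*Proof.* If $L^\downarrow$ is the decreasing quantile function of $L$, then $1-\mathcal G(L)=\int_0^12sL^\downarrow(s)\,ds$. Part (i) follows by integration, with $L_*^\downarrow(s)=1/(\beta+\lambda s)$ and $(\beta+\lambda)/\beta=e^\lambda$. Strict Jensen gives $\kappa>0$.

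For (ii), choose $z=\beta+\lambda s$ at quantile $s$. Since $\mathbb EL\le1$,

$$\mathbb E\varphi(L)\le\beta+\tfrac\lambda2(1-\mathcal G(L))-1-\kappa=-\kappa-\tfrac\lambda2(\mathcal G(L)-\gamma).$$

Now average over groups. ∎

Call $h:[0,\infty)\to[0,\infty)$ *admissible* if it is concave, nondecreasing, Lipschitz and eventually constant, with $h(0)=0$. Then $h(r)=\int\min(r,t)\,m(dt)$, where $m((r,\infty))$ is the right derivative of $h$ at $r$. Define

$$\mathcal L_h(f)=\frac1{1-\pi}\int\big[tP(y=0,R_f>t)+P(y=1,R_f\le t)\big]\,m(dt).$$

This mixture of cost-weighted errors is a proper scoring rule, since the true odds minimize each integrand. Minimizing it is the same as maximizing

$$\Delta_h(f)=\sum_av_ah(o_a)-\mathcal L_h(f).$$

**Lemma 3.** *Every model has $\Delta_h(f)\le h(\rho b)J(f)$. A calibrated model has $\Delta_h(f)=\sum_av_a\big(h(o_a)-\mathbb E_a^-h(o_aL)\big)$.*

*Proof.* At threshold $t$, the contribution of group $a$ to $\mathcal L_h$ is

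$$v_a\big[t\,\mathrm{FPR}_a+o_a(1-\mathrm{TPR}_a)\big]\ge v_a\min(o_a,t)(1-J_a).$$

Under calibration, the left side equals $v_a\mathbb E_a^-\min(o_aL,t)$. Integrate against $m$. ∎

*Proof of Theorem 2.* We take $b=1$. For general $b$, multiply all constructed odds by $b$ and replace $h(r)$ by $h(r/b)$.

**Step 1: an explicit scoring rule.** Let $h(r)=r/\ell$ on $[0,\ell]$ and $h(r)=1+\log(r/\ell)$ on $[\ell,\rho]$, with $h$ constant beyond $\rho$. For $o\in[1,\rho]$ we claim

$$h(ol)-h(o)\le\varphi(l).$$

If $l\ge\ell$, the left side is at most $\log l$. If $l<\ell$, the tangent to $h$ at $o\ell$ bounds it by $\log\ell+l/\ell-1=\varphi(l)$.

By Lemmas 2 and 3, a calibrated candidate with $G\ge\gamma$ has $\Delta_h\ge\kappa$. So the selected model has

$$J\ge\frac{\kappa}{h(\rho)}\ge\frac{\kappa}{\log\rho+\kappa+2}.$$

Since $G\ge J$ for calibrated models, this is a lower bound on $V$.

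**Step 2: ladders give indistinguishable models.** A *ladder* is a finite Markov chain, with an initial distribution, such that:

- one absorbing state has height 0 and is reached almost surely from every state;
- every other state $a$ has a height $o_a\in[1,\rho]$;
- the height $Y_a$ after one step from $a$ satisfies $\mathbb EY_a\le o_a$.

A ladder is *full* if it almost surely starts outside the absorbing state. Let $n_a$ be the expected number of visits to a nonabsorbing state $a$, and put

$$T=\sum_an_a,\qquad S=\sum_an_a\,\mathcal G(Y_a/o_a).$$

Let $T^*$ be the supremum of $T$ over full ladders with $S\ge\gamma T$.

Take such a ladder. Write $n_a=i_a+e_a$, where $i_a$ is the initial probability of $a$ and $e_a$ is the expected number of transitions into $a$. For each $a$, create an *initial* group of weight $i_a/T$ and a *later* group of weight $e_a/T$, both with odds $o_a$. Omit groups of weight zero.

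In both groups, let $R_A$ have the law of $Y_a$ among negatives. Let $B$ be perfect on the initial groups and constant on the later ones. Then $G(A)=S/T\ge\gamma$ and $G(B)=1/T$.

The chain is absorbed exactly once, so

$$\sum_an_a\,\mathrm{Law}(Y_a)=\delta_0+\sum_ae_a\delta_{o_a}.$$

After division by $T$, the two sides are the laws of $R_A$ and $R_B$ among pooled negatives. Hence $(A,y)$ and $(B,y)$ have the same law.

Offer a marginal rule one copy of $A$ and $n-1$ copies of $B$. Its input does not depend on the position of $A$. For some position, it therefore selects $A$ with probability at most $1/n$. Letting $n\to\infty$ gives $V\le1/T^*$. In particular, $T^*<\infty$ by Step 1.

**Step 3: a long ladder.** Let $\delta=(\log\rho)/N$ for an integer $N\ge1$. Use the heights $0,1,e^\delta,\dots,e^{N\delta}=\rho$, and start at $\rho$. From height $o>0$, draw $U=\min(oL_*,\rho)$. Round $U$ randomly to a neighboring height $Y$, so that $\mathbb E[Y\mid U]=U$.

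Then $\mathbb EY\le o$, and every step has a positive probability of descending. So this is a ladder. The minimum is concave and nondecreasing, so Jensen's inequality gives $\mathcal G(Y/o)\ge\mathcal G(L_*)=\gamma$ at every state.

Put $H(r)=1+\log r-r/\rho$ for $r>0$, and $H(0)=0$.

- If $U\ge1$, then $\log Y\ge\log U-\delta$, so $\mathbb E[H(Y)\mid U]\ge H(U)-\delta$.
- If $U<1$, then $\mathbb E[H(Y)\mid U]=U-U/\rho\ge H(U)$.

Since $H$ is largest at $\rho$, we also have $H(U)\ge H(oL_*)$. By Lemma 2,

$$\mathbb EH(Y)\ge\mathbb EH(oL_*)-\delta=H(o)-\kappa-\delta.$$

Summing the expected decrements gives $\log\rho=H(\rho)-H(0)\le(\kappa+\delta)T$. Letting $N\to\infty$ yields $T^*\ge(\log\rho)/\kappa$, and so $V\le\kappa/\log\rho$.

**Step 4: a scoring rule attains $1/T^*$.** The pairs $(T,S)$ of full ladders form a convex set, because we can choose between two ladders at the start. Absorption in one step gives the pair $(1,1)$, which satisfies $S>\gamma T$. By Lagrange duality under Slater's condition, there is $\mu\ge0$ such that every full ladder satisfies

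$$T+\mu(S-\gamma T)\le T^*.$$

Call the left side the *reward*. Let $h(r)$ be the supremum of the reward over all ladders, full or not, with mean initial height at most $r$.

Such a ladder starts unabsorbed with probability at most $\min(1,r)$, and a ladder that starts absorbed has reward 0. Thus $0\le h(r)\le T^*\min(1,r)$. The function $h$ is nondecreasing, concave by mixing, and constant beyond $\rho$. It is therefore admissible.

Fix $o\in[1,\rho]$ and a finitely supported $L\ge0$ with $\mathbb EL\le1$. For each value $l$, choose a ladder that nearly attains $h(ol)$. Add a starting state of height $o$, which draws $L$ and enters the corresponding ladder through its initial distribution.

The next height $Y$ has $\mathbb E[Y\mid L]\le oL$, so $\mathcal G(Y/o)\ge\mathcal G(L)$ by Jensen's inequality. Computing the reward of this ladder gives

$$h(o)\ge1+\mu(\mathcal G(L)-\gamma)+\mathbb Eh(oL).$$

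Approximation from below extends this to every $L\ge0$ with $\mathbb EL\le1$.

By Lemma 3, any calibrated candidate with $G\ge\gamma$ has $\Delta_h\ge1$. The minimizer of $\mathcal L_h$, calibrated or not, then has $J\ge1/T^*$. Together with Step 2, this shows that $V=1/T^*$ and that $\mathcal L_h$ attains it. ∎

## Appendix D. Proof of Theorem 3

**AUROC.** Let $R,R'$ be independent copies of $R_f$ among pooled negatives, and put $I(f)=\mathbb E\min(R,R')$. Lemma 1, applied to the pooled population, gives

$$\mathrm{AUROC}(f)=1-\frac{1-\pi}{2\pi}I(f).\tag{3}$$

*Upper bound.* Let $g=1/((1-\gamma)^2\rho)$. We show that the guarantee is at most $g$, and may assume $g<1$. Take groups of weights $\gamma$ and $1-\gamma$, with odds $b$ and $\rho b$.

Let $A$ be perfect on the low group and constant on the high group. Let $B$ be constant on the low group, with $L\equiv1-g$ among the high group's negatives. Then $G(A)=\gamma$ and $G(B)\le g$, but

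$$I(B)<b+(1-\gamma)^2\rho b(1-g)=(1-\gamma)^2\rho b=I(A).$$

So AUROC selects $B$.

*Lower bound.* Let $A$ be calibrated with $G(A)\ge\gamma$. Let $F_0$ and $F_A$ be the survival functions of $R_{f_0}$ and $R_A$ among pooled negatives. Then

$$I(f_0)-I(A)=\int(F_0-F_A)^2+2\int F_A(F_0-F_A).$$

The last integral equals $\mathbb E\min(R_A',R_{f_0})-\mathbb E\min(R_A',R_A)$. It is nonnegative by Jensen's inequality within each group.

The function $h$ of Step 1, rescaled by $b$, has $\int(h')^2\le2/(b\ell)$ and $\int h'(F_0-F_A)=\Delta_h(A)\ge\kappa$. Cauchy–Schwarz gives

$$I(f_0)-I(A)\ge b\ell\kappa^2/2.\tag{4}$$

For any calibrated $f$, the inequality $\min(ol,o'l')\ge\min(o,o')\min(l,1)\min(l',1)$ gives $I(f_0)-I(f)\le2\rho b\,J(f)$. The selected model has $I(f)\le I(A)$, so $G(f)\ge J(f)\ge\ell\kappa^2/(4\rho)$.

**AUPRC.** Let $C_f(u)$ be the probability of being positive and ranked in the top fraction $u$. Integration by parts gives

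$$\pi\,\mathrm{AUPRC}(f)=\int_0^1\frac{C_f(u)}u\,dC_f(u)=\frac{\pi^2+Q(f)}2,\qquad Q(f)=\int_0^1\frac{C_f(u)^2}{u^2}\,du.$$

The hypotheses imply $\rho b\le1/8$.

*Upper bound.* Put $M=2/(1-\gamma)$ and $\theta=9M^2b/\rho$. If $\theta>1/M$, the bound $O(b/\rho)$ is trivial. Otherwise take groups of weights $1-\theta$ and $\theta$, with odds $b$ and $\rho b$.

Among the low group's negatives, let $A$ have $L=M$ with probability $1/M$ and $L=0$ otherwise. Let $A$ be constant on the high group. Then $G(A)=(1-\theta)(1-1/M)\ge\gamma$. Let $B$ be constant on the low group and perfect on the high group, so $G(B)=\theta$.

The high group's positives have mass $m=(1-\pi)\theta\rho b>4M^2b^2$. We have $C_B(u)=u$ for $u\le m$, while $C_A(u)\le Mbu+\min(\rho bu,m)$. Hence

$$Q(A)\le2M^2b^2+4\rho b\,m<m\le Q(B),$$

and AUPRC selects $B$.

*Lower bound.* A calibrated model ranks by $P(y=1\mid f,a)$, so $C_f(u)\ge C_{f_0}(u)\ge\pi u$. Counting ordered pairs gives $\int_0^1C_f=\pi^2/2+\pi(1-\pi)\mathrm{AUROC}(f)$. For the good candidate $A$, (3) and (4) now give

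$$Q(A)-Q(f_0)\ge2\pi\int_0^1(C_A-C_{f_0})=\pi(1-\pi)^2\big(I(f_0)-I(A)\big)\ge c_1b^2,$$

where $c_1>0$ depends only on $\gamma$.

For the selected model $f$, put

$$\eta=\mathbb E(f-f_0)_+=\sum_aP(a)p_a(1-p_a)J_a(f)\le\rho b\,J(f).$$

We have $C_f(u)-C_{f_0}(u)\le\min(u,\eta)$ and $C_{f_0}(u)\le\rho bu$. Expanding the square in $Q$ gives

$$c_1b^2\le Q(f)-Q(f_0)\le2\eta\big(1+\rho b\log(e/\eta)\big).$$

If $\eta\le c_2b^2$ with $c_2<1$, the right side is at most $2c_2b^2(2+\log(1/c_2))$. This is a contradiction for sufficiently small $c_2=c_2(\gamma)$. Hence $G(f)\ge J(f)\ge c_2b/\rho$. ∎

## Appendix E. Proof of Theorem 4

Let $A$ be calibrated with $G(A)\ge\gamma$, and write $L=R_A/o_a$. Calibration gives $\mathbb E_a^+(1/L)\le1$, so $A$ is not discarded. For any remaining candidate $g$, write $M=R_g/o_a$. Then

$$W(A,g)=\sum_av_a\Big(\mathbb E_a^-[\log(M/L)]_c+\mathbb E_a^+(1/M)-\mathbb E_a^+(1/L)\Big).$$

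Let $\psi(m)$ be $\log m$ clipped to $[1-2c,1]$. For $l\in[0,\infty)$ and $m\in[0,\infty]$, we claim

$$[\log(m/l)]_c\ge\psi(m)-\varphi(l),\qquad 1/m\ge1-\psi(m).\tag{5}$$

By (2), $-\varphi(l)\le\min(-\log l,\,c-1)$. If $\log m\ge1-2c$, then $\psi(m)-\varphi(l)\le\min(\log(m/l),c)$. Otherwise $\psi(m)-\varphi(l)\le-c$. Both cases give the first inequality.

The second inequality is immediate when $\psi(m)=1$. Otherwise $1-\psi(m)\le1-\log m\le1/m$.

The function $\psi$ is nondecreasing, and its range has length $2c$. Integrating over its level sets gives

$$\mathbb E_a^+\psi(M)-\mathbb E_a^-\psi(M)\le2c\,J_a(g).$$

This uses no assumption on $g$. Combining it with (5) and Lemma 2,

$$W(A,g)\ge-\sum_av_a\mathbb E_a^-\varphi(L)-2c\,J(g)\ge\kappa-2c\,J(g).$$

Average over $g\sim q$ and use $\mathbb E_qW(A,g)\le0$. ∎

## Appendix F. Proof of Theorem 5

**Part (a).** Let $f$ be calibrated. Accounting for the positive mass at $L=\infty$,

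$$\mathbb E_a^+|1/L-1|+\mathbb E_a^-\mathbf 1\{L=0\}=\mathbb E_a^-|1-L|+1-\mathbb E_a^-L=2J_a(f).$$

Multiplying by $v_a/2$ and summing gives $d(f,f_0)=J(f)$.

Define $\Phi_f=\mathbf 1\{0\le s<Z_f\}$ in the Hilbert space $L^2\big(P\otimes ds/(2(1-\pi))\big)$. Then $\|\Phi_f-\Phi_g\|^2=d(f,g)$. Put

$$\bar\Phi=\sum_iq_i\Phi_{f_i},\qquad \sigma^2=\sum_iq_i\|\Phi_{f_i}-\bar\Phi\|^2,\qquad \tau=\|\bar\Phi-\Phi_{f_0}\|.$$

The objective at $q$ equals $2\sigma^2$. Moving mass toward $f_j$ cannot increase it, so

$$\sigma^2+\|\Phi_{f_j}-\bar\Phi\|^2=\sum_iq_i\,d(f_i,f_j)\le2\sigma^2.$$

Every candidate is therefore within distance $\sigma$ of $\bar\Phi$, and

$$J(f_j)\le(\sigma+\tau)^2\le2(\sigma^2+\tau^2)=2\,\mathbb E_qJ.$$

The statement for $G$ follows from $J\le G\le2J$.

**Part (b).** We build a nearly symmetric population, then add one small group to make it exactly symmetric.

We work with unnormalized masses. A *table* assigns masses of negatives and of positives to finitely many pairs $(R_A,R_B)\in[0,\infty]^2$. It is calibrated if, in each coordinate, the mass of positives at each finite $r$ is $r$ times the mass of negatives, and there are no negatives at $\infty$. These conditions are linear. Any calibrated table containing both classes can serve as a group.

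*Step 1: the main groups.* Let $\delta>0$ be small, $z=e^\delta$ and $n=\lceil\delta^{-1/2}\rceil$. Define a measure $\nu$ on integer pairs $(k,j)$ as follows.

| Points | Mass |
|---|---|
| $(1,0)$ and $(-1,0)$ | $1$ each |
| $(-1,-1)$ | $z-1$ |
| $(k,1)$ for $-n\le k\le n$ | $1-1/z$ in total, proportional to $z^{-k/2}$ |

Its total mass is $w=2+z-1/z$. Each of its marginals $\nu_1,\nu_2$ satisfies $\nu_\ast(-k)=z^k\nu_\ast(k)$. In particular, $\sum_kz^k\nu_\ast(k)=w$.

For $i=1,\dots,K$, group $i$ places at the pair $(z^{i+k},z^{i+j})$

- a mass $\nu(k,j)$ of negatives, and
- a mass $z^{i+k+j}\nu_1(k)\nu_2(j)/w$ of positives.

Summing over $j$ or over $k$ shows that this table is calibrated, with group odds $z^i$. By Lemma 1,

$$J_i(A)\ge\frac{z-1}w=\Omega(\delta),\qquad J_i(B)=\frac{(z-1)(1-1/z)}w=O(\delta^2).$$

*Step 2: their sum is nearly symmetric.* Let $\mu$ be the sum of these tables, and let $\mu^\top$ be $\mu$ with its coordinates swapped. Put $\xi=|\mu-\mu^\top|/2$, entry by entry. Define the *cost* of $\xi$ as its mass of negatives plus the sum of its masses of positives weighted by $1/R_A+1/R_B$.

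Consider a pair $(z^s,z^t)$ with $2\le s,t\le K-1$. Its mass of positives under $\mu$ is

$$\frac{z^{(s+t)/2}}w\sum_{k-j=s-t}z^{k/2}\nu_1(k)\,z^{j/2}\nu_2(j).$$

Both $z^{k/2}\nu_1(k)$ and $z^{j/2}\nu_2(j)$ are even functions, so this expression is symmetric in $s$ and $t$.

The mass of negatives there is $D(s-t)$, where $D$ is the image of $\nu$ under $k-j$. The first two rows defining $\nu$ contribute symmetrically to $D$. The third row has mass $O(\delta)$, spread uniformly up to factors $1+O(n\delta)$ on $\{-n-1,\dots,n-1\}$. Therefore

$$\sum_u|D(u)-D(-u)|=O\big(\delta(1/n+n\delta)\big)=O(\delta^{3/2}).$$

The support of $\xi$ contains only $O(n^2)$ other pairs. Each has cost bounded in terms of $\delta$ alone, because the weight $1/R_A+1/R_B$ cancels the factor $z^i$. Thus

$$\mathrm{cost}(\xi)=O(K\delta^{3/2})+O_\delta(1).$$

*Step 3: exact symmetry.* Enlarge $\xi$ to a table $\hat\xi$ as follows.

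- For each mass $m$ of negatives of $\xi$ at $(r,r')$, add positives of mass $mr$ at $(r,\infty)$ and $mr'$ at $(\infty,r')$.
- For each mass $m$ of positives of $\xi$ at $(r,r')$, add negatives of mass $m/r$ at $(r,0)$ and $m/r'$ at $(0,r')$.

Then $\hat\xi$ is calibrated and symmetric, and its mass of negatives is $\mathrm{cost}(\xi)$. Unless $\xi=0$, add one more group with table

$$\hat\xi+(\mu^\top-\mu)/2.$$

This table is nonnegative because $\hat\xi\ge\xi$, and it is calibrated by linearity. Its class totals equal those of $\hat\xi$, so both are positive. The whole population now has the symmetric table $\hat\xi+(\mu+\mu^\top)/2$.

Normalize to total mass 1. For large $K$, the extra group has weight $O(\delta^{3/2})$. Hence $J(A)=\Omega(\delta)$ and $J(B)=O(\delta^{3/2})$. By Lemma 1, the same bounds hold for $G$. Taking $\delta$ small gives the required pair.

Finally, a joint rule receives the same input from the lists $(A,B)$ and $(B,A)$. On one of them it selects $B$ with probability at least $1/2$, and so retains a fraction at most $(1+\varepsilon)/2$. A deterministic rule selects $B$ with certainty on one of them, and retains a fraction below $\varepsilon$. ∎
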